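\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Fl}{\mathcal{F}_{\mathrm{lin}}}
\newcommand{\fr}{f^{\mathrm{(reg)}}}
\newcommand{\hf}{\hat f}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}

\begin{center}
{\bf\large The price of an unknown norm for exponential deviations\\ in linear regression}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small
\noindent{\sc Abstract:}
Audibert and Catoni proved that one estimator predicts as well as the best linear combination of $d$ functions, up to $[d+\log(\eps^{-1})]/n$, at all confidence levels $1-\eps$ and under a second moment condition only. Their estimator must be given a sup-norm ball containing the target. We show that no estimator can do without this ball, even for a well specified model with Gaussian noise of known variance.

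We then determine what is achievable without it. The term $t=\log(\eps^{-1})$ becomes $t^2/d$ for Gaussian noise, $t^3/d^2$ for Laplace noise, and $t\,e^{\Theta(t/d)}$ for Student noise. For estimators with values in the model, we find the optimal deviations for every noise distribution with finite variance and every level of misspecification, up to numerical constants in the risk and in $t$. A single truncated min-max estimator attains all these bounds, knowing neither the ball, nor the noise, nor $\eps$.

\medskip
\noindent{\sc 2020 Mathematics Subject Classification:} 62J05, 62C20, 62G35.

\noindent{\sc Keywords:} Linear regression, Lower bounds, Adaptation, Heavy tails, Truncation, PAC-Bayesian inequalities.
}

\section*{Introduction}

\subsection*{The statistical task}

We observe $n$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)$ with unknown distribution $P$ on $\X\times\R$. A function $f$ has risk $R(f)=\E\{[Y-f(X)]^2\}$. The model $\Fl$ is a $d$-dimensional linear space of bounded functions, and $\|\cdot\|_\infty$ is the supremum norm over $\X$. Let $f^*$ minimize $R$ on $\Fl$; if there are several minimizers, we take one of smallest norm. An estimator $\hf$ may be randomized. It is \emph{proper} if it takes its values in $\Fl$.

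The \emph{scale} $s(P)$ is the smallest $s$ such that
\[
\|f^*\|_\infty\le s\qquad\text{and}\qquad \E\{[Y-f^*(X)]^2\mid X\}\le s^2\quad\text{a.s.}
\]
We only consider distributions of finite scale. Given a bound $H\ge s(P)$, Theorem 4.1 of Audibert and Catoni \cite{AC} provides a proper estimator such that, for all $\eps\in(0,1)$, with probability at least $1-\eps$,
\begin{equation}\label{eq:target}
R(\hf)-R(f^*)\le C H^2\,\frac{d+\log(2\eps^{-1})}{n}.
\end{equation}
The estimator does not depend on $\eps$. Here and below, $C$ denotes numerical constants.

We ask what remains of \eqref{eq:target} when $H$ is loose or infinite. For $k\ge1$ and $H\in(0,+\infty]$, call an estimator \emph{$(k,H)$-adaptive} if, for every $P$ with $s(P)\le H$,
\begin{equation}\label{eq:adapt}
\P\big\{R(\hf)-R(f^*)\le s(P)^2k/n\big\}\ge 1/2 .
\end{equation}
This is a weak requirement, since it concerns only the median of the excess risk. The main case is $k=Cd$ and $H=+\infty$. Our aim is to find the best tail that is compatible with \eqref{eq:adapt}.

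\medskip\noindent{\bf Notation.}
Let $\fr(x)=\E(Y\mid X=x)$, and let $\xi=Y-\fr(X)$ be the noise. Put
\begin{gather*}
\sigma^2=\operatorname*{ess\,sup}\E(\xi^2\mid X),\qquad
\delta=\operatorname*{ess\,sup}|\fr(X)-f^*(X)|,\\
q(v)=\inf\big\{x\ge0:\ \P(|\xi|>x\mid X)\le e^{-v}\ \text{a.s.}\big\}.
\end{gather*}
Both $\sigma$ and $\delta$ are at most $s(P)$. The answer will involve the coefficient $\rho(u)$, defined for $u\ge1$ by
\begin{equation}\label{eq:rho}
\rho(u)^2=\max\Big\{u\sigma^2,\ \sup_{v\ge1}\,q(v)^2\min\Big(\frac uv,\,e^{u-v}\Big)\Big\}.
\end{equation}
The inner minimum is $u/v$ for $v\le u$ and $e^{u-v}$ for $v\ge u$. Chebyshev's inequality gives $q(v)^2\le\sigma^2e^v$, so that
\begin{equation}\label{eq:rhobounds}
u\sigma^2\le\rho(u)^2\le e^u\sigma^2 .
\end{equation}
We say that \emph{the noise is $\mu$} when $\xi$ is independent of $X$ and has distribution $\mu$. Such a $\mu$ is always centered with finite variance. The Kullback--Leibler divergence is written $\KL$.

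\subsection*{Why the question matters}

The need for a prior ball is a drawback of \eqref{eq:target} that its authors point out \cite[Remark 4.1]{AC}. It is also the least natural input of the method. A noise variance is often known from the measuring device. The norm $\|f^*\|_\infty$ depends on how the best fit extrapolates to inputs that may never be observed.

There is also a conceptual reason. Inequality \eqref{eq:target} shows that truncation can replace exponential moments of the output. One may wonder whether this is due to truncation alone, or to truncation combined with a bounded model. We shall see that the bounded model is essential. Without it, the tail of the noise reappears in the tail of the excess risk.

\subsection*{Outline and contributions}

Section \ref{sec:known} reviews earlier work. Section \ref{sec:lower} gives two lower bounds, and Section \ref{sec:upper} an estimator that matches them. Proofs are gathered in Section \ref{sec:proofs}.

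The main result is that, at confidence level $1-e^{-t}$ with $t\ge Ck$, the best excess risk of a proper $(k,H)$-adaptive estimator on distributions with $f^*=0$ is of order
\begin{equation}\label{eq:main}
\min\big\{H,\ \rho(u)+\delta u\big\}^2\,\frac tn,\qquad u\asymp\frac tk .
\end{equation}
This holds for each noise distribution separately. The table lists $n$ times the optimal excess risk for $k=Cd$, $t\ge Cd$ and distributions of scale of order one.

\begin{center}
\begin{tabular}{l|c|c|l}
 & known ball & no ball & lower bound holds for\\ \hline
Gaussian noise, $\delta=0$ & $t$ & $t^2/d$ & all estimators\\
Laplace noise, $\delta=0$ & $t$ & $t^3/d^2$ & all estimators\\
Student noise, $\delta=0$ & $t$ & $t\,e^{\Theta(t/d)}$ & all estimators\\
bounded output, $\delta\asymp1$ & $t$ & $t^3/d^2$ & proper estimators
\end{tabular}
\end{center}

The results also locate the cost of a loose bound $H$. It can be removed from the term $d/n$, but not from the term $\log(\eps^{-1})/n$.

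\section{Known results}\label{sec:known}

\subsection{Estimators that are given a bounded model}

Both estimators of \cite{AC} that are valid at all confidence levels work on a bounded parameter set. In their Theorems 3.1 and 4.1, the squared diameter of this set multiplies $\log(\eps^{-1})/n$. The results of \cite{AC} for unbounded sets are asymptotic, or restrict both the input distribution and the range of $\eps$.

In expectation no ball is needed. The improper predictor of Forster and Warmuth \cite{FW} has excess risk of order $d/n$ for bounded outputs. Mourtada, Va\v skevi\v cius and Zhivotovskiy \cite{MVZ} extended this to outputs with a bounded conditional second moment. They also showed that this predictor can have a constant excess risk with constant probability.

\subsection{Estimators that are given the confidence level}

Catoni's mean estimator \cite{Cat} and the tournaments of Lugosi and Mendelson \cite{LM} are tuned for a prescribed confidence level. So is the distribution-free predictor of \cite{MVZ}, which also takes a bound on $\E(Y^2\mid X)$ as an input. See \cite{TLSJ} for recent results under weaker moment conditions.

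\subsection{Lower bounds}

The closest result is due to Devroye, Lerasle, Lugosi and Oliveira \cite{DLLO}. They prove that no estimator of a real mean is sub-Gaussian at all confidence levels when the variance is unknown, whereas such estimators exist when it is known. Their obstruction is an unknown variance combined with non-Gaussian data. Like them, we compare two distributions at two different confidence levels.

Shamir \cite{Sha} showed that the expected excess risk of proper estimators must grow with the norm of the target. His construction uses a rare large input, a device that we borrow in Theorem \ref{th:proper}. The cost of unknown problem parameters in stochastic convex optimization is studied in \cite{CH}.

\subsection{What the survey leaves open}

These results are all compatible with an estimator that knows only the noise level and satisfies \eqref{eq:target} with $s(P)$ in place of $H$. For Gaussian noise, the argument of \cite{DLLO} gives no obstruction at all. We are not aware of earlier work that excludes such an estimator, or that identifies the deviations replacing \eqref{eq:target}.

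\section{Lower bounds}\label{sec:lower}

\subsection{A bound for every estimator and every model}

For a noise distribution $\mu$ and $h>0$, let $\mu_h$ be $\mu$ shifted by $h$, and put $J(h)=\KL(\mu_h,\mu)$. Let $\mathcal P(\mu,r)$ be the set of distributions with noise $\mu$, $\delta=0$ and $\|f^*\|_\infty\le r$.

\begin{thm}\label{th:all}
Let $\Fl$ be any model with $d\ge2$. Let $h>0$, $k\ge1$ and
\[
n\ \ge\ t\ \ge\ 96\,k\,[2+J(h)] .
\]
Let $\hf$ be any estimator, proper or not, whose excess risk is at most $4h^2k/n$ with probability at least $1/2$ under every distribution in $\mathcal P(\mu,2h)$. Then there is $P\in\mathcal P(\mu,0)$ under which, with probability at least $e^{-t}$,
\[
R(\hf)-R(f^*)\ge\frac{h^2t}{48\,n}.
\]
\end{thm}
\begin{proof} See Section \ref{sec:pall}. \end{proof}

The estimator may know $\mu$. A $(k,+\infty)$-adaptive estimator satisfies the hypothesis for every $h\ge\sigma/2$, so we may take $h$ as large as $t$ allows. We have $J(h)=h^2/2$ for standard Gaussian noise and $J(h)\le h$ for the density $e^{-|x|}/2$. For Student noise with $p>2$ degrees of freedom, $J(h)\le(p+1)\log(1+h)$, because $1+(a+b)^2\le(1+a^2)(1+|b|)^2$. These bounds give the lower bounds in the first three lines of the table.

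Weakening \eqref{eq:adapt} does not restore exponential deviations.

\begin{cor}\label{cor:loose}
Let $d\ge2$, let $\mu$ be standard Gaussian, and let $H<+\infty$. Let $\kappa_1,\kappa_2$ be constants. Suppose that for every $n$ there is an estimator such that
\begin{itemize}
\item on $\mathcal P(\mu,H)$, its excess risk is at most $\kappa_1/n$ with probability at least $1/2$;
\item on $\mathcal P(\mu,0)$, for all $\eps\in(0,1)$, its excess risk is at most $[\kappa_1+\kappa_2\log(\eps^{-1})]/n$ with probability at least $1-\eps$.
\end{itemize}
Then $\kappa_2\ge H^2/192$, whatever the value of $\kappa_1$.
\end{cor}
\begin{proof}
Apply Theorem \ref{th:all} with $h=H/2$, $k=\max(1,\kappa_1/H^2)$ and $n\ge t$, and take $\eps=e^{-t}/2$. For all large $t$ we get $H^2t/192\le\kappa_1+\kappa_2(t+\log2)$. Let $t$ tend to infinity.
\end{proof}

Letting $H$ grow, we see that no estimator satisfies \eqref{eq:target} for all $P$ with $CH^2$ replaced by a nondecreasing function of $s(P)$, however large.

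\subsection{A bound for every noise distribution}

A proper estimator has to extrapolate linearly, and this makes it more vulnerable. We consider ordinary linear regression: $\X=[0,1]^d$ with $d\ge1$, and $\Fl$ is spanned by the coordinates.

\begin{thm}\label{th:proper}
Let $\mu$ be any noise distribution, with variance $\sigma^2$ and coefficient $\rho$. Let $\delta\ge0$, $k\ge1$, $H\in[4\sigma,+\infty]$ and $t\ge1536\,k$, and put $u=t/(1536\,k)$. For all large enough $n$ and every proper $(k,H)$-adaptive estimator, there is $P$ with noise $\mu$, $f^*=0$ and $|\fr|\le\delta$, under which, with probability at least $e^{-t}$,
\[
R(\hf)-R(f^*)\ge\min\big\{H,\ \rho(u)+\delta u\big\}^2\,\frac{t}{1536\,n}.
\]
\end{thm}
\begin{proof} See Section \ref{sec:pproper}. \end{proof}

The threshold on $n$ does not depend on the estimator and is given in the proof. By \eqref{eq:rhobounds}, when $H=+\infty$, any nondegenerate noise costs at least $\sigma^2t^2/k$, even a bounded one. Misspecification costs $\delta^2t^3/k^2$, even without noise.

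\begin{rmk}
For bounded outputs, properness matters. Suppose $|Y|\le1$. On half of the sample, run the estimator of \eqref{eq:target} on the balls of radius $2^j$, $0\le j\le\lceil\log_2n\rceil$, and clip the resulting functions to $[-1,1]$. On the other half, combine them by $Q$-aggregation with prior weights proportional to $2^{-j}$. With probability at least $1-\eps$, this adds at most $C[j+\log(2\eps^{-1})]/n$ to the risk of the $j$-th function \cite{LR}. The resulting improper predictor satisfies \eqref{eq:target} with $1+\|f^*\|_\infty$ in place of $H$. We do not determine the optimal deviations of improper estimators for general $\mu$.
\end{rmk}

\section{A min-max estimator that finds its own scale}\label{sec:upper}

\subsection{The estimator and its guarantee}

We use the truncation function of \cite[Section 3]{AC}. It is the odd function $\psi$ with $\psi(x)=-\log(1-x+x^2/2)$ on $[0,1]$ and $\psi(x)=\log2$ for $x\ge1$. For $f\in\Fl$ and $S>0$, put
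\[
V_S(f)=\sup_{g\in\Fl,\ \|g\|_\infty\le1/S}\ \sum_{i=1}^n\Big\{\psi\big[Y_ig(X_i)\big]-f(X_i)g(X_i)-S^2g(X_i)^2\Big\}.
\]
This quantity tests whether the residuals of $f$ are correlated with a function of the model, in a way that is significant at scale $S$. It is convex and continuous in $f$, and nonincreasing in $S$.

The estimator has two parameters, $k\ge d$ and $H\in(0,+\infty]$. The default choice is $k=d$ and $H=+\infty$. Let $A$ and $B$ be the numerical constants of Lemmas \ref{le:noise} and \ref{le:design} below, and let $L=\sqrt{6A+16}$. For finite $S\in(0,LH]$, define
\[
\cK_S=\big\{f\in\Fl:\ \|f\|_\infty\le S,\ \ V_S(f)\le(A+B)k\big\}.
\]
These sets are compact and increase with $S$. If some of them are nonempty, let $\hf$ be any point common to all the nonempty ones. This is always the case when $H=+\infty$, since $0\in\cK_S$ for large $S$. Otherwise, let $\hf$ minimize $V_{LH}$ on the ball of radius $LH$. Selecting the smallest acceptable scale is in the spirit of Lepski's method \cite{Lep}.

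\begin{thm}\label{th:upper}
For any model $\Fl$, any $n$, any $P$ with $s(P)\le H$ and any $t>0$, with probability at least $1-2e^{-t}$,
\[
R(\hf)-R(f^*)\le C\min\big\{H,\ s(P)+\rho(u)+\delta u\big\}^2\,\frac{k+t}{n},\qquad u=1+\frac tk .
\]
\end{thm}
\begin{proof} See Section \ref{sec:pupper}. \end{proof}

The noise may depend on $X$, and nothing is assumed about the distribution of $X$. Taking $t=\log4$ and using \eqref{eq:rhobounds}, we see that $\hf$ is $(Ck,H)$-adaptive. When $f^*=0$ we have $s(P)\le\sigma+\delta\le\rho(u)+\delta u$. Theorems \ref{th:proper} and \ref{th:upper} therefore agree up to numerical factors in the risk, in $k$ and in $t$. This is the precise meaning of \eqref{eq:main}.

\begin{cor}\label{cor:upper}
Let $\eps\in(0,1)$ and $s(P)\le H$. Each of the following bounds holds with probability at least $1-\eps$.
\begin{enumerate}
\item If $k=d$, then $R(\hf)-R(f^*)\le C\,[s(P)^2d+H^2\log(2\eps^{-1})]/n$.
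\item If $k=d+\log(2\eps^{-1})$ and $H=+\infty$, then $R(\hf)-R(f^*)\le C\,s(P)^2[d+\log(2\eps^{-1})]/n$.
\end{enumerate}
\end{cor}
\begin{proof}
Take $t=\log(2\eps^{-1})$. If $t\le k$, then $u\le2$ and the minimum in Theorem \ref{th:upper} is at most $Cs(P)$. If $t>k$, bound it by $H$.
\end{proof}

The first bound improves \eqref{eq:target}, and Corollary \ref{cor:loose} shows that its factor $H^2$ is optimal. The second shows that the ball can be traded for knowledge of $\eps$. By Corollary \ref{cor:loose}, one of the two is needed.

\begin{rmk}
The sets $\cK_S$ are convex, but evaluating $V_S$ is not a concave maximization problem. We make no claim about computation, and we have not optimized the constants.
\end{rmk}

\subsection{The value of the coefficient $\rho$}

The three parts of \eqref{eq:rho} describe three ways in which noise can imitate a signal. Many observations may drift slightly in the same direction, which gives $u\sigma^2$. A group of observations may all exceed the quantile $q(v)$, which gives the terms with $v\le u$. A few very large observations may shift the mean of a large group, which gives the terms with $v\ge u$.

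For bounded or Gaussian noise, $\rho(u)^2$ is of order $u$. If $q(v)\asymp v^{1/\alpha}$ with $0<\alpha\le2$, it is of order $u^{2/\alpha}$; Laplace noise is the case $\alpha=1$. If $q(v)\asymp e^{v/p}$ with $p>2$, as for Student noise, it is of order $e^{2u/p}$. The constants depend on the noise distribution. With Theorem \ref{th:upper}, these values give the upper bounds in the table. In the last case, the tail of the excess risk is only polynomial, with an exponent of order $pd$.

\section{Proofs}\label{sec:proofs}

\subsection{Main ideas of the proofs}

\subsubsection{Two rare events at once}

An adaptive estimator must follow a signal of size $h$ as soon as about $k$ observations show it. Under a distribution with $f^*=0$, two things can happen together with probability $e^{-t}$. The sample may show a false signal, and it may miss a set of inputs of probability $t/n$. The estimator then predicts about $h$ on the missed set, and pays $h^2t/n$. A known ball limits $h$. Without one, $h$ is limited only by what the noise can imitate.

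We use the following standard change of measure.

\begin{lemma}\label{le:change}
Let $t\ge5$ and $n\KL(P',P)\le t/3$. An event of probability at least $1/2$ when the sample is drawn from $P'$ has probability at least $e^{-t}$ when it is drawn from $P$.
\end{lemma}
\begin{proof}
Let $p'$ and $p$ be the two probabilities. By the data processing inequality, $t/3\ge p'\log(1/p)-\log2$. Hence $\log(1/p)\le2t/3+2\log2\le t$.
\end{proof}

\subsubsection{A fixed threshold with a variable scale}

In the upper bound, the threshold of the test is of order $k$ at every confidence level. We must therefore show that $f^*$ passes the test with probability $1-e^{-t}$ once $S$ is large enough, although $t$ may be much larger than $k$. To this end we bound exponential moments of order $u\asymp t/k$ of the truncated terms. This turns the usual $d+t$ into $(d+t)/u$. The coefficient $\rho(u)$ is the scale at which these moments are under control.

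Uniformity over the model comes from a PAC-Bayesian inequality with Gaussian perturbations, a technique due to \cite{LST} and applied to truncated quantities in \cite{AC,CG}. We apply it conditionally on the inputs, in the empirical norm, so that no assumption on their distribution is needed.

\subsection{Proof of Theorem \ref{th:all}}\label{sec:pall}

Fix $x_2\in\X$. Since $d\ge2$, some nonzero $g\in\Fl$ vanishes at $x_2$. Choose $x_1$ and normalize $g$ so that $g(x_1)=1$ and $\|g\|_\infty\le2$. Put $\beta=16k/n$ and $\gamma=t/(12n)$, so that $\beta\le\gamma\le1/2$.

Both distributions have inputs in $\{x_1,x_2\}$ and noise $\mu$. Under $P'$, the point $x_1$ has probability $\beta$ and $Y=hg(X)+\xi$. Under $P$, it has probability $\gamma$ and $Y=\xi$. Then $P'\in\mathcal P(\mu,2h)$, $P\in\mathcal P(\mu,0)$, and
\begin{align*}
n\KL(P',P)&=n\beta J(h)+n\beta\log\frac\beta\gamma+n(1-\beta)\log\frac{1-\beta}{1-\gamma}\\
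&\le16kJ(h)+2n\gamma\le\frac t3 .
\end{align*}
In both cases the excess risk of any function is its squared $L^2$ distance to $\fr$. Under $P'$, with probability at least $1/2$, we thus have $\beta[\hf(x_1)-h]^2\le4h^2k/n$, which implies $\hf(x_1)\ge h/2$. By Lemma \ref{le:change}, the last inequality has probability at least $e^{-t}$ under $P$. The excess risk is then at least $\gamma h^2/4=h^2t/(48n)$. \qed

\subsection{Proof of Theorem \ref{th:proper}}\label{sec:pproper}

We first build the false signal.

\begin{lemma}\label{le:fake}
Let $u\ge1$ and $r\ge\sigma$ with $r>0$. Assume that $r^2\le u\sigma^2$ or $r\le\rho(u)/2$. Then there is a distribution $\nu$ on $\R$, with mean $\Delta\ne0$, such that
\[
|\Delta|\le2r,\qquad\int y^2\,\nu(dy)\le5r^2,\qquad \frac{r^2}{\Delta^2}\,\KL(\nu,\mu)\le4u .
\]
\end{lemma}
\begin{proof}
Let $\xi$ have distribution $\mu$. Suppose first that $r^2\le u\sigma^2$. Truncating and centering $\xi$ gives a bounded centered function $\zeta$ of $\xi$ with $\E\zeta^2\le\sigma^2$ and $\E(\xi\zeta)\ge\sigma^2/2$. Let $\nu$ have density $1+\alpha\zeta$ with respect to $\mu$, where $\alpha=1/\sup|\zeta|$. Then $\alpha\sigma^2/2\le\Delta\le\sigma$, the second moment is at most $2\sigma^2$, and $\KL(\nu,\mu)\le\alpha^2\E\zeta^2\le\alpha^2\sigma^2$. The three claims follow.

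Suppose now that $u\sigma^2<r^2\le\rho(u)^2/4$. By \eqref{eq:rho}, there are $v\ge1$ and $0<x<q(v)$ with
\begin{equation}\label{eq:x}
r^2\le x^2\min(u/v,\,e^{u-v}).
\end{equation}
We have $\P(|\xi|>x)>e^{-v}$. Changing signs if necessary, assume that $\P(\xi>x)\ge e^{-v}/2$. Then for some integer $j\ge0$, with $z=2^jx$, the interval $I=(z,2z]$ has probability $p\ge2^{-j-2}e^{-v}$. Put
\[
\alpha=\min(1,r^2/z^2),\qquad\nu=(1-\alpha)\mu+\alpha\,\mu(\,\cdot\mid I).
\]
Then $\alpha z\le\Delta\le2\alpha z\le2r$, and the second moment is at most $\sigma^2+4\alpha z^2\le5r^2$. The density of $\nu$ with respect to $\mu$ is at most $1$ outside $I$, and at most $1+\alpha/p$ on $I$. Hence
\[
\KL(\nu,\mu)\le(\alpha+p)\log(1+\alpha/p)\le\alpha\big[1+\log(1+\alpha/p)\big],
\]
so that
\[
\frac{r^2}{\Delta^2}\,\KL(\nu,\mu)\le\frac{r^2}{\alpha z^2}\big[1+\log(1+\alpha/p)\big].
\]
If $z\ge r$, the first factor on the right is $1$, and \eqref{eq:x} gives $\alpha/p\le4e^u$. The product is at most $u+3\le4u$. If $z<r$, then $\alpha=1$, and \eqref{eq:x} bounds the product by $4^{-j}(u/v)(v+j+3)\le4u$.
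\end{proof}

We turn to the theorem. Put
\[
r=\max\Big\{\sigma,\ \min\Big(\frac H4,\ \frac12\max\{\rho(u),\delta u\}\Big)\Big\}.
\]
Then $\sigma\le r\le H/4$ and $8r\ge\min\{H,\rho(u)+\delta u\}$. We may assume that $r>0$. There are two cases.
\begin{itemize}
\item[(a)] If $r\le\delta u$, let $\Delta=r/u$ and $\nu=\mu_\Delta$.
\item[(b)] Otherwise Lemma \ref{le:fake} applies, and we take $\nu$ and $\Delta$ from it.
\end{itemize}
Let $e_1$ be the first basis vector of $\R^d$. Put
\[
a=\frac{|\Delta|}{4r}\le\frac12,\qquad \beta=\frac{4k}{na^2},\qquad
\gamma=\begin{cases}a\beta=t/(96n)&\text{in case (a),}\\ t/(12n)&\text{in case (b).}\end{cases}
\]
We need $\beta+\gamma\le1/2$, which holds as soon as $n\ge8k/a^2+t/6$. In case (a), this condition is $n\ge128ku^2+t/6$.

Define $P'$ and $P$ by the following table. Each entry gives the probability of the input and the distribution of the output.
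\begin{center}
\begin{tabular}{l|c|c|c}
 & $X=0$ & $X=ae_1$ & $X=e_1$\\ \hline
$P'$ & $1-\beta$,\ \ $\mu$ & $\beta$,\ \ $\nu$ & $0$\\
$P$, case (a) & $1-\beta-\gamma$,\ \ $\mu$ & $\beta$,\ \ $\mu_\Delta$ & $\gamma$,\ \ $\mu_{-\Delta}$\\
$P$, case (b) & $1-\beta-\gamma$,\ \ $\mu$ & $\beta$,\ \ $\mu$ & $\gamma$,\ \ $\mu$
\end{tabular}
\end{center}
Under $P$ the noise is $\mu$ and $|\fr|\le\delta$. Moreover $\E(YX)=0$, so $f^*=0$.

The input $0$ contributes
\[
(1-\beta)\log\frac{1-\beta}{1-\beta-\gamma}\le2\gamma
\]
to $\KL(P',P)$. The input $ae_1$ contributes nothing in case (a). In case (b) it contributes $\beta\KL(\nu,\mu)$, and
\[
n\beta\,\KL(\nu,\mu)=64k\,\frac{r^2}{\Delta^2}\,\KL(\nu,\mu)\le256ku=\frac t6 .
\]
So $n\KL(P',P)\le t/3$ in both cases.

Under $P'$, the minimizers of the risk are the linear forms with $f(e_1)=\Delta/a=\pm4r$. The smallest norm among them is $4r$, and the conditional variances are at most $5r^2$. Hence $s(P')=4r\le H$. Since $\hf$ is linear and adaptive, with probability at least $1/2$ under $P'$,
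\[
\beta a^2\big[\hf(e_1)-\Delta/a\big]^2\le16r^2k/n .
\]
As $\beta a^2=4k/n$, this implies $|\hf(e_1)|\ge2r$. By Lemma \ref{le:change}, the last inequality has probability at least $e^{-t}$ under $P$. The excess risk is then at least $4r^2\gamma\ge r^2t/(24n)$, which proves the theorem. \qed

\subsection{Proof of Theorem \ref{th:upper}}\label{sec:pupper}

We write $g_i=g(X_i)$ for any function $g$.

\subsubsection{Smoothing the truncation function}

On $[0,1]$,
\[
\psi'(x)=\frac{1-x}{1-x+x^2/2},\qquad\psi''(x)=\frac{x(x-2)}{2(1-x+x^2/2)^2}\in[-2,0].
\]
So on the whole line $\psi'$ is $2$-Lipschitz, takes values in $[0,1]$, and equals $1$ at $0$. Put $\omega(x)=\min(1,x^2)$ and $\Psi=\psi+10\,\omega$. Then
\begin{equation}\label{eq:Psi}
|\Psi(x)|\le11\min(1,|x|),\qquad\Psi(x)\le x+11x^2 .
\end{equation}

\begin{lemma}\label{le:smooth}
For all real $x,y$ and every centered Gaussian variable $\zeta$,
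\[
\psi(x+y)-y\le\E\Psi(x+\zeta)+2y^2 .
\]
\end{lemma}
\begin{proof}
Since $|\psi'(x)-1|\le2\sqrt{\omega(x)}$, Taylor's formula gives
\[
\psi(x+y)-y\le\psi(x)+2|y|\sqrt{\omega(x)}+y^2\le\psi(x)+\omega(x)+2y^2 .
\]
Let $v=\E\zeta^2$. Taylor's formula and the bound $|\psi|\le1$ give $\psi(x)\le\E\psi(x+\zeta)+2\min(1,v)$. We have $|x+\zeta|\ge|x|$ with probability at least $1/2$, so $\omega(x)\le2\E\omega(x+\zeta)$. Finally,
\[
\P(|x+\zeta|\ge\sqrt v)\ge\P(|\zeta|\ge\sqrt v)\ge1/4,
\]
so $\min(1,v)\le4\E\omega(x+\zeta)$. Adding these bounds gives the result.
\end{proof}

\subsubsection{Exponential moments of order $u$}

\begin{lemma}\label{le:mgf}
There is a numerical constant $A_0$ with the following property. If $u\ge1$, $\rho(u)>0$ and $\eta=\xi/\rho(u)$, then almost surely, for all $a\in\R$,
\[
\log\E\Big\{\exp\Big[\frac u{44}\Psi(a\eta)\Big]\ \Big|\ X\Big\}\le A_0ua^2 .
\]
\end{lemma}
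\begin{proof}
We argue conditionally on $X$. Use \eqref{eq:rho} with $v=ux^2$ when $x\le1$, and with $v=u+2\log x$ when $x\ge1$. This gives
\[
\P(|\eta|>x)\le e^{-ux^2}\quad(u^{-1/2}\le x\le1),\qquad
\P(|\eta|>x)\le\frac{e^{-u}}{x^2}\quad(x\ge1).
\]
Also $\E\eta=0$ and $\E\eta^2\le1/u$.

Let $Z=u\Psi(a\eta)/44$. By \eqref{eq:Psi}, $|Z|\le(u/4)\min(1,|a\eta|)$ and $\E Z\le a^2/4$. The first bound settles the case $|a|\ge1$. Let $0<|a|\le1$. We use $e^Z\le1+Z+Z^2e^{|Z|}$, and split the expectation of the last term into three parts.

On $\{|\eta|\le1\}$, we have $|Z|\le u\eta^2/4+ua^2/16$. Moreover $\P(u\eta^2>z,\,|\eta|\le1)\le e^{1-z}$ for all $z\ge0$. This part is therefore at most
\[
ua^2e^{ua^2/16}\,\E\big[u\eta^2e^{u\eta^2/4}\mathbf 1_{|\eta|\le1}\big]\le Cua^2e^{ua^2/16}.
\]
On $\{|\eta|>1,\ |a\eta|\le1/u\}$, we have $|Z|\le1/4$, and this part is at most $u^2a^2\E\eta^2\le ua^2$.

The remaining event is $\{|\eta|>\max(1,(u|a|)^{-1})\}$. Its probability is at most $e^{-u}u^2a^2$, and $Z^2e^{|Z|}\le u^2e^{u/4}$. This part is at most $u^4e^{-3u/4}a^2\le Cua^2$.

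Altogether, $\E e^Z\le1+Cua^2e^{ua^2/16}\le\exp[(C+1/16)ua^2]$.
\end{proof}

\subsubsection{The noise term}

\begin{lemma}\label{le:noise}
There is a numerical constant $A$ such that, for all $u\ge1$ and $t>0$, with probability at least $1-e^{-t}$, for all $g\in\Fl$,
\[
\Big|\sum_{i=1}^n\big[\psi(Y_ig_i)-\fr_ig_i\big]\Big|\le\big[A\rho(u)^2+8s(P)^2\big]\sum_{i=1}^ng_i^2+A\,\frac{d+t}u .
\]
\end{lemma}
\begin{proof}
Almost surely $|\fr_i|\le\|f^*\|_\infty+\delta\le2s(P)$. If $\rho(u)=0$ there is no noise, and $|\psi(y)-y|\le y^2$ gives the result. Otherwise put $\eta_i=\xi_i/\rho(u)$, and condition on the inputs.

Let $E=\{(g_i)_{i\le n}:g\in\Fl\}$, a subspace of $\R^n$ of dimension at most $d$. For $z\in E$, let $\pi_z$ be the Gaussian distribution on $E$ with mean $z$ and covariance $u^{-1}$ times the identity of $E$. Then
\[
\KL(\pi_z,\pi_0)=\frac u2\|z\|^2,\qquad\int\|w\|^2\pi_z(dw)\le\|z\|^2+\frac du .
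\]
Put $\Phi(w)=\sum_i\big[\frac u{44}\Psi(\eta_iw_i)-A_0uw_i^2\big]$. By Lemma \ref{le:mgf} and independence, $\E\int e^\Phi d\pi_0\le1$. So with probability at least $1-e^{-t}$, we have $\log\int e^\Phi d\pi_0\le t$. On this event, the variational formula for $\KL$ gives $\int\Phi\,d\pi_z\le u\|z\|^2/2+t$ for all $z\in E$. With $A=44(A_0+1)$, it follows that
\[
\sum_{i=1}^n\int\Psi(\eta_iw_i)\,\pi_z(dw)\le A\|z\|^2+A\,\frac{d+t}u .
\]
Take $z_i=\rho(u)g_i$, and apply Lemma \ref{le:smooth} with $x=\eta_iz_i$ and $y=\fr_ig_i$. Since $x+y=Y_ig_i$, this bounds the sum in the statement from above. Replacing $g$ by $-g$ bounds it from below, because $\psi$ is odd.
\end{proof}

\subsubsection{The design terms}

Let $b=\fr-f^*$. Then $|b(X)|\le\delta$ almost surely, and $\E[b(X)g(X)]=0$ for all $g\in\Fl$. The next lemma is a standard localization argument.

\begin{lemma}\label{le:design}
There is a numerical constant $B$ such that, for all $t>0$, with probability at least $1-e^{-t}$, for all $g\in\Fl$ with $\|g\|_\infty\le1$,
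\[
\Big|\sum_{i=1}^nb_ig_i\Big|\le\delta\Big[\sum_{i=1}^ng_i^2+B(d+t)\Big],\qquad
n\E g(X)^2\le2\sum_{i=1}^ng_i^2+B(d+t).
\]
\end{lemma}
\begin{proof}
Let $\bar b=b/\delta$, with $\bar b=0$ if $\delta=0$. Put $r^2=B(d+t)$, $N(g)=n\E g(X)^2$ and $G=\{g\in\Fl:\|g\|_\infty\le1,\ N(g)\le r^2\}$. Let $U$ be the supremum over $G$ of the two sums
\[
\sum_i\bar b_ig_i\qquad\text{and}\qquad\sum_i\big[\E g(X)^2-g_i^2\big].
\]
Their terms are centered, bounded by $1$, and have variance at most $r^2/n$.

Expand $g$ in a basis that is orthonormal in $L^2(P)$, and use the Cauchy--Schwarz inequality. The supremum of the first sum has expectation at most $r\sqrt d$, and so does the supremum of the Rademacher sum $\sum_i\pm g_i$. By symmetrization and contraction, the supremum of the second sum has expectation at most $4r\sqrt d$. Thus $\E U\le5r\sqrt d$.

Bousquet's inequality \cite{Bou} states that, with probability at least $1-e^{-t}$,
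\[
U\le\E U+\sqrt{2t(r^2+2\E U)}+t/3 .
\]
For $B$ large enough, the right-hand side is at most $r^2/4$. If $\|g\|_\infty\le1$ and $N(g)>r^2$, then $rg/\sqrt{N(g)}$ belongs to $G$. Hence, on this event and for all $g$ with $\|g\|_\infty\le1$,
\[
\max\Big\{\Big|\sum_i\bar b_ig_i\Big|,\ N(g)-\sum_ig_i^2\Big\}\le\frac14\max\{r^2,N(g)\}.
\]
This gives $N(g)\le\frac43\sum_ig_i^2+\frac13r^2$, and then $|\sum_i\bar b_ig_i|\le\frac13(\sum_ig_i^2+r^2)$.
\end{proof}

\subsubsection{End of the proof}

Write $s=s(P)$. If $s=0$, then $Y=0$ almost surely and $\hf=0$, so assume that $s>0$. Let $u=1+t/k$ and $M=\max\{s,\rho(u),\delta u\}$. Define
\[
(S,u')=\begin{cases}(LM,\,u)&\text{if }M\le H,\\ (LH,\,1)&\text{otherwise.}\end{cases}
\]
Recall that $L^2=6A+16$, that $\rho(1)^2\le es^2$ and that $\delta\le s\le H$. In both cases,
\[
\|f^*\|_\infty\le S,\qquad A\rho(u')^2+8s^2\le\frac{S^2}2,\qquad\frac\delta S\le\frac1{4u'}.
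\]
We work on the event where Lemma \ref{le:noise} holds with $u'$ and Lemma \ref{le:design} holds. Its probability is at least $1-2e^{-t}$.

\emph{The target passes the test.} Let $\|g\|_\infty\le1/S$. Apply Lemma \ref{le:noise} to $g$ and Lemma \ref{le:design} to $Sg$. We obtain
\[
\sum_i\big[\psi(Y_ig_i)-f^*_ig_i\big]\le\frac{S^2}2\sum_ig_i^2+A\,\frac{d+t}{u'}+\frac\delta S\Big[S^2\sum_ig_i^2+B(d+t)\Big].
\]
Therefore $V_S(f^*)\le(A+B)(d+t)/u'$.

If $M\le H$, then $(d+t)/u'\le k$. So $f^*\in\cK_S$, and hence $\hf\in\cK_S$. If $M>H$, then $S=LH$, and either $\hf\in\cK_S$ or $V_S(\hf)\le V_S(f^*)$. In all cases,
\begin{equation}\label{eq:pass}
\|\hf\|_\infty\le S\qquad\text{and}\qquad V_S(\hf)\le(A+B)(k+t).
\end{equation}

\emph{A function that passes the test is close to the target.} Let $D=f^*-\hf$, so that $\|D\|_\infty\le2S$ and $\fr-\hf=b+D$. The function $g=D/(4S^2)$ is admissible in the definition of $V_S$. By Lemma \ref{le:noise},
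\begin{align*}
V_S(\hf)&\ge\sum_i(b_i+D_i)g_i-\frac32S^2\sum_ig_i^2-A(d+t)\\
&=\frac1{4S^2}\sum_ib_iD_i+\frac5{32S^2}\sum_iD_i^2-A(d+t).
\end{align*}
Lemma \ref{le:design}, applied to $D/(2S)$, and the bound $\delta\le S/4$ give
\[
\frac1{4S^2}\Big|\sum_ib_iD_i\Big|\le\frac1{32S^2}\sum_iD_i^2+\frac B8(d+t).
\]
Together with \eqref{eq:pass}, this yields $\sum_iD_i^2\le16(A+B)S^2(k+t)$. The second inequality of Lemma \ref{le:design} now gives
\[
n\big[R(\hf)-R(f^*)\big]=n\E D(X)^2\le2\sum_iD_i^2+4BS^2(d+t)\le36(A+B)S^2(k+t).
\]
Since $S=L\min(H,M)$, the theorem is proved. \qed

\end{document}
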